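\documentclass{article}
\usepackage{fullpage,amsmath,amsthm,amssymb,braket,hyperref}
\newtheorem{Theorem}{Theorem}
\newtheorem*{FormalOne}{Theorem 1}
\newtheorem*{FormalTwo}{Theorem 2}
\newtheorem*{FormalThree}{Theorem 3}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\newtheorem{Definition}{Definition}
\newtheorem{Fact}{Fact}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\sharpP}{\#\mathsf{P}}
\newcommand{\Cyc}{\mathrm{Cyc}}
\newcommand{\Cut}{\mathrm{Cut}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\QQ}{\mathcal{Q}}
\newcommand{\spn}[1]{\langle #1\rangle}
\newcommand{\PuncDist}{\textnormal{\textsc{PuncDist}}}
\newcommand{\MLError}{\textnormal{\textsc{MLError}}}
\newcommand{\MLClass}{\textnormal{\textsc{MLClass}}}

\begin{document}
\title{On the universality and hardness of LDPC CSS codes\\ that polynomially exceed the square-root barrier}
\author{Claude}
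\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Planar surface codes have parameters $[[n,k,d]]$ with $kd^2=\Theta(n)$, and they are unusually tractable. Many quantum LDPC codes now have far better parameters. We show that these parameters alone force computational universality and worst-case hardness.

Our main result is that every LDPC CSS code with $kd^2\ge n^{1+\epsilon}$ contains all stabilizer states, and all stabilizer codes with one logical qubit, on $n^{\Omega(\epsilon)}$ qubits. They are obtained by single-qubit Pauli measurements and Clifford gates, which can be found in randomized polynomial time. In particular, the states of such codes are universal resources for measurement-based quantum computation. No expansion, geometry or product structure is assumed. The statement fails for surface codes, and it fails without the LDPC assumption.

We derive hardness results, under randomized reductions, for each fixed, efficiently constructible family of LDPC codes with $kd^2\ge n^{1+\epsilon}$. For CSS families, the distance left after measuring a given set of qubits in given Pauli bases is NP-hard to approximate within a polynomial factor. For all stabilizer families, under independent bit and phase flips whose qubit-dependent rates are part of the input, finding a most likely error is NP-hard and finding a most likely logical class is \#P-hard. Both decoding problems take polynomial time for surface codes.
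\end{abstract}

\section{Introduction}

The planar surface code is the standard example of a quantum code that can be analyzed exactly. Under independent bit and phase flips, a most likely error is found by matching \cite{DKLP}, and a most likely logical class by a free-fermion calculation \cite{BSV}. Single-qubit measurements on its states can be simulated classically \cite{BR,BGL}. Its parameters, however, are poor. One block has distance $\Theta(\sqrt n)$, and $k$ blocks satisfy $kd^2=\Theta(n)$. Hypergraph product codes reach $kd^2=\Theta(n^2)$ \cite{TZ}, and good quantum low-density parity-check (LDPC) codes reach $kd^2=\Theta(n^3)$ \cite{PK}. Can some LDPC code combine such parameters with the tractability of the surface code?

The known hardness results do not answer this. Computing the distance of a quantum code is $\NP$-hard \cite{KK}, and optimal decoding is $\sharpP$-hard \cite{IP}, but these reductions design the code themselves. Grigorescu, Jha and Samperton \cite{GJS} reproved the first result with hypergraph products. They found that their additive gap, like that of \cite{KK}, stopped at $\sqrt n$, and asked if the complexity of quantum codes has a square-root barrier of its own. For additive gaps it does not \cite{Ost,Kap}. We show that a barrier does appear when one asks which codes can be easy. Once an LDPC CSS code has distance polynomially larger than $\sqrt{n/k}$, it contains the hard instances, however it was designed.

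\subsection{The Setup}

Measuring some qubits of a stabilizer code in Pauli bases leaves a shorter stabilizer code on the other qubits. We say that a code \emph{contains} whatever can be reached from it by such measurements and single-qubit Clifford gates. For graph states this is the vertex-minor relation. Throughout, LDPC means that check weights and qubit degrees are bounded by a constant, and $\epsilon>0$ is fixed.

\begin{Theorem}[Informal]\label{thm:main}
Every sufficiently long LDPC CSS code with $kd^2\ge n^{1+\epsilon}$ contains every stabilizer state, and every stabilizer code with one logical qubit, on $n^{\Omega(\epsilon)}$ qubits. The measurements can be found in randomized polynomial time. A state can be extracted from any code state by acting on fewer than $d$ qubits.
\end{Theorem}

Taking the two-dimensional cluster state \cite{RB} as the target shows that any such family of codes is a universal resource for measurement-based computation, with polynomial overhead. The encoded data can still be recovered afterwards, because fewer than $d$ qubits were touched. The theorem covers all LDPC CSS codes with $d\ge n^{1/2+\epsilon}$, and all those of constant rate and polynomial distance.

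The threshold is sharp up to logarithms. The formal statement shows that LDPC CSS codes which fail to yield even one fixed stabilizer state satisfy $kd^2=O(n\log^8n)$. Surface codes have $kd^2\ge n/2$ and fail to yield a certain state on six qubits (Section \ref{ss:sharp}).

Theorem \ref{thm:main} moves hardness from arbitrary codes into any prescribed family. We first apply it to distances.

\begin{Theorem}[Informal]\label{thm:dist}
Fix any efficiently constructible family of LDPC CSS codes with $kd^2\ge n^{1+\epsilon}$. For some $c>0$, it is $\NP$-hard under randomized reductions to approximate within a factor $n^c$ the distance that remains after a given set of qubits is measured in given Pauli bases.
\end{Theorem}

The authors of \cite{GJS} also ask about quantum versions of the nearest codeword problem. We treat the two versions that arise in decoding. Here the CSS assumption is not needed.

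\begin{Theorem}[Informal]\label{thm:dec}
Fix any efficiently constructible family of LDPC stabilizer codes with $kd^2\ge n^{1+\epsilon}$. Consider independent bit and phase flips whose qubit-dependent rates in $[0,1/2]$ are part of the input. Under randomized Turing reductions, finding a most likely error with a given syndrome is $\NP$-hard, and finding a most likely logical class is $\sharpP$-hard.
\end{Theorem}

Thus, unless $\NP=\mathsf{ZPP}$, no such family has an exact decoder like the two available for the surface code. This is a worst-case statement. It does not conflict with efficient decoders for typical or low-weight errors.

The proof of Theorem \ref{thm:main} has three steps. First, a large value of $kd^2/n$ lets us draw any small graph in the connectivity graph of the code, using short, well separated paths. Second, we turn the drawing into a minor of the code itself. This is the main difficulty, since the qubits near a drawing can support unintended codewords that run along its cycles. A sunflower argument for subspaces isolates these codewords, and we find that the junctions can be made either all parity checks or all equality constraints. The result is the cycle code or the cut code of a large complete graph. Third, we attach a logical qubit to this minor. Measurements in the $X$ and $Y$ bases then produce any desired target.

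\subsection{Related Work}

Bravyi, Poulin and Terhal \cite{BPT} proved $kd^2=O(n)$ for codes that are local in the plane. Later work shows that better parameters force a well-connected interaction graph or many long interactions \cite{BK,BGKL,DL}. Those conclusions concern the layout of the checks, while ours concerns the code space. We use the standard lemmas of this line of work on correctable sets.

For classical codes, Nelson and van Zwam \cite{NZ} deduce from the announced matroid structure theorem of Geelen, Gerards and Whittle that an asymptotically good binary family contains every fixed code as a minor. Random graph states contain all small graph states, even on prescribed qubits \cite{Ascoli}. Our algorithm chooses the output qubits. Goodenough and Sales \cite{GS} limit the distance of stabilizer \emph{states} that exclude a vertex-minor, and raise the corresponding question for codes. Theorem \ref{thm:main} answers it for LDPC CSS codes.

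Decoding is known to be hard for some specific families. These include the surface code with correlated $X$ and $Z$ errors \cite{FM,GWK} and the color code \cite{WT,GWK}. We follow Fischer and Miyake \cite{FM} in making the error rates part of the input.

Several tools come from combinatorics. The duality between flows of small $\ell_2$ congestion and vertex-weighted metrics is from \cite{BLR}. Sampling paths from a flow to obtain induced minors is from \cite{KL}. We also use dependent random choice \cite{FS} and basic matroid connectivity \cite{Oxley}.

\subsection{Organization}

Section \ref{sec:prelim} sets up notation and defines the computational problems. Section \ref{sec:main} proves Theorem \ref{thm:main}, and Section \ref{sec:hard} proves Theorems \ref{thm:dist} and \ref{thm:dec}. Section \ref{sec:outlook} discusses the hypotheses and some open questions. The Appendix collects the general-purpose facts that we use.

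\section{Preliminaries}\label{sec:prelim}

Logarithms are to base $2$, and $n\ge2$. An object is found \emph{efficiently} if a randomized algorithm finds it without error in expected polynomial time.

\subsection{Classical codes and their minors}

All classical codes are binary and linear, and we identify a vector with its support. Let $C=\ker H$. For a set $A$ of coordinates, $h(A)$ is the sum of the columns of $H$ indexed by $A$, and $\spn A$ is their span.

We use the language of matroids. To \emph{delete} a coordinate $e$ is to keep the words that vanish at $e$ and then drop $e$. To \emph{contract} $e$ is to drop it from all words. The results are written $C\setminus e$ and $C/e$, and a \emph{minor} is the result of a sequence of these operations. Passing to the dual code exchanges the two operations. We write $C|A$ for the result of deleting everything outside $A$.

A \emph{circuit} is an inclusion-minimal nonzero word. Every word is a disjoint union of circuits. A code is \emph{connected} if any two coordinates lie in a common circuit. The following facts are standard \cite[Chapter 4]{Oxley}. Being equal or lying in a common circuit is an equivalence relation on coordinates, and its classes give the finest decomposition of $C$ as a direct sum. Hence $C$ is connected if and only if $C^\perp$ is. These classes can be computed in polynomial time, and so can a circuit through two given coordinates of a class.

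For a graph $\Gamma$, the \emph{cycle code} $\Cyc(\Gamma)$ consists of the edge sets with all degrees even. Its dual $\Cut(\Gamma)$ consists of the edge cuts. A minor of $\Gamma$ gives the corresponding minor of each of these codes.

\subsection{Quantum codes and their computational problems}

We ignore phases and view a stabilizer group as a subspace of $\FF_2^{2n}$. A code is \emph{$w$-LDPC} if it is given by generators, called \emph{checks}, such that each check acts on at most $w$ qubits and each qubit is in at most $w$ checks. The \emph{connectivity graph} $G$ joins two qubits if they share a check. Its degree is at most $\Delta=w^2$. We write $N[A]$ for a set $A$ together with its neighbors in $G$. A set of qubits is \emph{correctable} if it supports no nontrivial logical operator. This can be tested by linear algebra, and it holds for all sets of fewer than $d$ qubits. Our algorithms receive $d$ as input. Any lower bound on the distance may serve as $d$.

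A \emph{measurement pattern} assigns a Pauli $P_e\in\{X,Y,Z\}$ to each qubit $e$ of some set. Take the stabilizers that act as $I$ or $P_e$ on each such $e$, and restrict them to the unmeasured qubits. They define the \emph{punctured code}. Performing the measurements on a code state leaves a state of the punctured code, up to a known Pauli operator. We say that $Q$ \emph{contains} $Q'$ if single-qubit Clifford gates take some punctured code of $Q$ to $Q'$. This relation is transitive.

\begin{Definition}
A family $\QQ$ of stabilizer codes is \emph{admissible} if there are constants $w$ and $\epsilon>0$ and a polynomial-time algorithm with the following property. On input $1^N$, it outputs a $w$-LDPC member of $\QQ$ of length $n\ge N$, and a lower bound $d$ on its distance, such that $kd^2\ge n^{1+\epsilon}$.
\end{Definition}

\begin{quote}
\underline{Punctured Distance Problem ($\PuncDist_\QQ$)}

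\textbf{Instance:} A code in $\QQ$ and a measurement pattern whose punctured code encodes one qubit.

\textbf{Output:} The distance of the punctured code.
\end{quote}

\begin{quote}
\underline{Most Likely Error and Most Likely Class ($\MLError_\QQ$ and $\MLClass_\QQ$)}

\textbf{Instance:} A code in $\QQ$, rationals $p_1,\dots,p_{2n}\in[0,1/2]$, and a syndrome of positive probability. The error is $X(a)Z(b)$, where the bits of $(a,b)$ are independent and bit $i$ equals $1$ with probability $p_i$.

\textbf{Output:} For $\MLError_\QQ$, a most likely error with this syndrome. For $\MLClass_\QQ$, a member of a most likely coset of the stabilizer group with this syndrome.
\end{quote}

\subsection{CSS codes}

We describe a CSS code $Q$ with check matrices $H_X,H_Z$ by the pair $(S,C)$, where $S$ is the row space of $H_X$ and $C=\ker H_Z$. Then $S\le C$, and the nontrivial logical operators of type $X$ are the words of $C$ outside $S$. Exchanging $X$ and $Z$ gives the code $Q^\top=(C^\perp,S^\perp)$.

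Measuring $Z$ on a qubit deletes it from both $S$ and $C$. Measuring $X$ contracts it in both. We call the codes reached by these two kinds of measurement the \emph{minors} of $Q$.

\begin{Definition}
For $t\ge3$, the \emph{clique code} $\KK_t$ has one qubit for each edge of the complete graph $K_t$. It is the pair in which $C=\Cut(K_t)$ and $S$ consists of the cuts that avoid the edge $12$.
\end{Definition}

Let $K_t^+$ be $K_t$ with an extra edge $\rho$ parallel to $12$. For a code $C$ with a coordinate $\rho$, let $C^0$ be the subcode vanishing at $\rho$. Contracting $\rho$ in the pair $(C^0,C)$ gives
\begin{equation}\label{eq:root}
\KK_t\ \text{ if } C=\Cut(K_t^+),\qquad\qquad \KK_t^\top\ \text{ if } C=\Cyc(K_t^+).
\end{equation}

\subsection{Graph States}

The graph state of a graph $J$ is proportional to $\sum_x(-1)^{\sum_{uv\in E(J)}x_ux_v}\ket x$. Every stabilizer state can be taken to a graph state by single-qubit Clifford gates, computable in polynomial time \cite{VDD}. For a classical code $C$, let $\ket C$ be the uniform superposition of its words. The next lemma uses a familiar rule for $Y$ measurements, as in \cite{VDB}.

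\begin{Lemma}\label{lem:clique}
For $m\ge3$, the state $\ket{\Cut(K_{m+1})}$ contains every stabilizer state on $m$ qubits, and $\KK_{m+2}$ contains every $[[m,1]]$ stabilizer code.
\end{Lemma}

\begin{proof}
Write $\ket{\Cut(K_t)}$ as a sum over $x\in\FF_2^t$ with $x_1=0$, in which edge $uv$ holds $x_u\oplus x_v$. Edge $1v$ then holds $x_v$. Measure each edge $uv$ with $u,v\ne1$. An $X$ measurement multiplies the amplitude of $x$ by $(\pm1)^{x_u+x_v}$. A $Y$ measurement multiplies it by
\[(\pm i)^{x_u\oplus x_v}=(\pm i)^{x_u}(\pm i)^{x_v}(-1)^{x_ux_v}.\]
So we can obtain any graph state on the $t-1$ remaining qubits, up to single-qubit Clifford gates.

For the second claim, note that the stabilizers of $\KK_t$ are those of $\ket{\Cut(K_t^+)}$ that act trivially on $\rho$. Measure edge $12$ in the $X$ basis and let $\rho$ take its place above. With $t=m+2$, we obtain any stabilizer state on $\rho$ and $m$ other qubits. Choose the state in which $\rho$ forms a Bell pair with the logical qubit of the target code. Its stabilizers that act trivially on $\rho$ are those of the target. Passing to this subgroup commutes with puncturing the other qubits, and is unaffected by gates on $\rho$.
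\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{sec:main}

In this section $Q=(S,C)$ is a $w$-LDPC CSS code with parameters $[[n,k,d]]$, and $h(\cdot)$ and $\spn\cdot$ refer to the columns of $H_Z$. Implicit constants depend only on $w$. In each statement, $c_w$ is a sufficiently large constant depending only on $w$.

Since $k\le n$, the hypotheses below imply $d>w$. Split each $X$-check into disjoint circuits of $C$. These have weight less than $d$, so they lie in $S$, and we use them as the new $X$-checks. Treat the $Z$-checks in the same way. The code is unchanged and remains $w$-LDPC. We may therefore assume that
\begin{equation}\label{eq:normal}
\text{every $X$-check is a circuit of $C$, and every $Z$-check is a circuit of $S^\perp$.}
\end{equation}
The graph $G$ is defined using these checks.

\subsection{Drawing a graph in the code}

\begin{Proposition}\label{prop:draw}
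Let $F$ be a connected graph with $f\ge1$ edges, and suppose $kd^2\ge c_wf^4n\log^8n$. Inside some non-correctable component of $G$, one can efficiently find a qubit for each vertex of $F$, and a path $\gamma(xy)$ between the qubits of $x$ and $y$ for each edge $xy$, such that:
\begin{enumerate}
\item the paths of any two vertex-disjoint edges are at distance at least $16$ in $G$;
\item fewer than $d$ qubits lie within distance $8$ of the paths.
\end{enumerate}
\end{Proposition}

We first show that every connected set has either a spread-out flow or a spread-out random separator.

\begin{Lemma}\label{lem:flow}
Let $P$ be a connected set of at least two vertices of $G$, let $T\ge1$ be an integer, and let $\ell>0$ be rational. In time polynomial in $T$ and the input size, one can find one of the following.
\begin{enumerate}
\item[(a)] A nonempty set $U\subseteq P$ and, for all $x,y\in U$, a distribution on paths from $x$ to $y$. If $x,y$ are independent and uniform in $U$ and $p(v)$ is the probability that the path visits $v$, then $\|p\|_2^2\le147/T$ and $\|p\|_1\le7\ell$.
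\item[(b)] A nonnegative vector $q_P$ supported on $P$, with $\|q_P\|_2^2\le\mu^2(T+|P|/\ell^2)$ and $\mu=O(\log n)$, and an efficient sampler for a set $B_P\subseteq P$ with $\Pr[v\in B_P]\le q_P(v)$. Always $|B_P|\le\|q_P\|_1$, and each component of $G[P\setminus B_P]$ has at most $0.9|P|$ vertices.
\end{enumerate}
\end{Lemma}

\begin{proof}
Start with $\omega=0\in\mathbb R^P$ and run up to $Tn$ rounds. In round $j$, put $\nu=\omega+1/\ell$ and give each edge $xy$ of $G[P]$ the length $\nu(x)+\nu(y)$. Look for a ball $U_j$ of radius $1/2$ with at least $0.9|P|$ vertices.

If there is one, choose a shortest path for each ordered pair in $U_j$. The sum of $\nu$ along each such path is at most $1$. (For one-vertex paths, note that each vertex of $U_j$ has an incident edge of length at most $1/2$.) Let $p_j(v)$ be the number of these paths through $v$, divided by $|P|^2$. Then $\nu\cdot p_j\le1$, so $\omega\cdot p_j\le1$ and $\|p_j\|_1\le\ell$. Add $p_j/n$ to $\omega$. Since $\|p_j\|_2^2\le n$, this raises $\|\omega\|_2^2$ by at most $3/n$. Hence $\|\omega\|_2^2\le3T$ throughout.

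Suppose every round finds a ball. The average of the $p_j$ is $\bar p=\omega/T$, so $\|\bar p\|_2^2\le3/T$ and $\|\bar p\|_1\le\ell$. Let $U$ consist of the vertices lying in at least two thirds of the balls. By Markov's inequality, $|U|\ge0.7|P|$. Any $x,y\in U$ lie together in at least a third of the balls. Choose one of those rounds uniformly and use its path. Then $p\le(3/0.7^2)\bar p\le7\bar p$, which gives (a).

Suppose instead that some round finds no ball. Apply Fact \ref{fact:partition} to the metric of that round, with diameter $1/2$. Each part has fewer than $0.9|P|$ vertices. Let $B_P$ consist of the endpoints of edges joining different parts. Then
\[\Pr[v\in B_P]\le q_0(v):=O(\log n)\sum_{u\in P,\ u\sim v}\bigl(\nu(u)+\nu(v)\bigr).\]
We have $\|q_0\|_2=O(\log n)\|\nu\|_2$ and $\|\nu\|_2^2\le6T+2|P|/\ell^2$. Resample until $|B_P|\le2\|q_0\|_1$. This event has probability at least $1/2$, so (b) holds with $q_P=2q_0$.
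\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:draw}]
Let $T=c_1f^2$ for a large integer constant $c_1$, and let $\ell=d/T$. Consider the following recursion. The \emph{pieces} at the first level are the non-correctable components of $G$. Process the pieces one at a time, applying Lemma \ref{lem:flow} to each. On outcome (a), stop and declare success. On outcome (b) for a piece $P$, sample $B_P$, and make the non-correctable components of $G[P\setminus B_P]$ the children of $P$. By increasing $\mu=O(\log n)$, we may assume that there are at most $\mu$ levels. We claim that the run fails with probability at most $1/2$.

Consider a failed run. Put $B=\bigcup_PB_P$ and $q=\sum_Pq_P$, and let $a$ be the number of pieces without children. For such a piece, $P\setminus B_P$ is correctable by Fact \ref{fact:correctable}(ii). All other vertices of $N[P]$ lie in $B$, so $|N[P]\cap B|\ge d$ by Fact \ref{fact:correctable}(iv). These pieces are disjoint, and therefore $a\le(\Delta+1)|B|/d$.

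Put $y_0=\sqrt n/\ell=T\sqrt n/d$ and $y=(Ta+y_0^2)^{1/2}$. Each level consists of at most $a$ disjoint pieces, so its contribution to $q$ has norm at most $\mu y$. Thus $\|q\|_2\le\mu^2y$ and $|B|\le\|q\|_1\le\sqrt n\,\mu^2y$. It follows that
\[y^2=Ta+y_0^2\le(\Delta+1)\mu^2y_0y+y_0y.\]
Hence every failed run satisfies
\[\|q\|_2\le\xi:=(\Delta+2)\mu^4\,T\sqrt n/d.\]

In an arbitrary run, call a piece $P$ with outcome (b) \emph{early} if the sum of the vectors $q_{P'}$ so far, including $q_P$, has norm at most $\xi$. This is decided before $B_P$ is sampled. Let $B^*$ be the union of the $B_P$, and $q^*$ the sum of the $q_P$, over the early pieces. Then $\|q^*\|_2\le\xi$ and $\Pr[v\in B^*]\le\mathbb E\,q^*(v)$. For two independent runs,
\[\mathbb E\,|B_1^*\cap B_2^*|\le\|\mathbb E\,q^*\|_2^2\le\xi^2.\]
In a failed run $B^*=B$, and the complement of $B$ is correctable by Fact \ref{fact:correctable}(ii). If both runs fail, Fact \ref{fact:correctable}(iii) gives $|B_1^*\cap B_2^*|\ge k$. So $k\Pr[\text{failure}]^2\le\xi^2$. The hypothesis gives $\xi^2\le k/4$, which proves the claim.

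Repeat the recursion until it yields outcome (a). Place the vertices of $F$ independently and uniformly in $U$, and sample a path for each edge. The paths of two vertex-disjoint edges are independent. They come within distance $15$ with probability at most
\[\sum_{\mathrm{dist}(u,v)\le15}p(u)p(v)\le(\Delta+1)^{15}\|p\|_2^2=O(1/T).\]
The expected number of qubits within distance $8$ of the paths is at most $7(\Delta+1)^8f\ell=O(fd/T)$. For large $c_1$, both requirements hold with probability at least $1/2$, and we resample until they do.
\end{proof}

\subsection{From a drawing to a clique}

\begin{Proposition}\label{prop:minor}
Let $s\ge4$, and suppose $kd^2\ge c_ws^{16}n\log^8n$. One can efficiently find a set $R$ in a non-correctable component of $G$ such that $|N[R]|<d$ and $C|R$ is connected, together with a minor of $C|R$ equal to $\Cyc(K_s)$ or $\Cut(K_s)$.
\end{Proposition}

We need two lemmas. The first uses the commutation of the checks to turn connectivity in $G$ into connectivity in $C$. For a set $\gamma$ of qubits, let $\gamma^+$ be the union of the $X$-checks that meet $N[\gamma]$. It lies within distance $2$ of $\gamma$, and $(\gamma_1\cup\gamma_2)^+=\gamma_1^+\cup\gamma_2^+$.

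\begin{Lemma}\label{lem:thick}
Let $\gamma$ be a nonempty connected set in a component of $G$ with at least two vertices. Then $N[\gamma]\subseteq\gamma^+$, and $C|\gamma^+$ is connected.
\end{Lemma}

\begin{proof}
Let $g$ be a check of weight at least $2$ that meets $\gamma$, so $g\subseteq N[\gamma]$. We claim that $g$ lies in a single connected component of $C|\gamma^+$. For an $X$-check, this follows from \eqref{eq:normal}. Let $g$ be a $Z$-check, and let $g'$ be a nonempty proper subset of it. By \eqref{eq:normal}, some $X$-check has odd overlap with $g'$. That check has even overlap with $g$, so it also meets $g\setminus g'$. Hence the $X$-checks meeting $g$ cover $g$ and link all of its elements. They are circuits of $C|\gamma^+$, so the claim follows.

Since $\gamma$ is connected in $G$, all of $N[\gamma]$ lies in one component of $C|\gamma^+$. Every element of $\gamma^+$ is in a circuit of $C|\gamma^+$ that meets $N[\gamma]$.
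\end{proof}

\begin{Lemma}\label{lem:bridge}
Let $A,W,A'$ be disjoint sets such that $A,A'\ne\emptyset$ and $C|(A\cup W\cup A')$ is connected. Let $\Lambda\supseteq\spn A$ and $\Lambda'\supseteq\spn{A'}$ be subspaces with $\Lambda\cap\Lambda'=0$. One can find in polynomial time a set $P\subseteq W$, called a \emph{bridge}, such that:
\begin{enumerate}
\item $h(P)=\sigma+\sigma'$ with $0\ne\sigma\in\Lambda$ and $0\ne\sigma'\in\Lambda'$;
\item no nonempty proper subset $P'$ of $P$ has $h(P')\in\Lambda+\Lambda'$.
\end{enumerate}
\end{Lemma}

\begin{proof}
Take a circuit $z\subseteq A\cup W\cup A'$ that meets both $A$ and $A'$. Then $h(z\cap W)\in\Lambda+\Lambda'$. Partition $z\cap W$ into minimal nonempty sets whose sums lie in $\Lambda+\Lambda'$. Suppose each part has its sum in $\Lambda$ or in $\Lambda'$. Let $z_1$ be the union of $z\cap A$ and the parts with sum in $\Lambda$. Then $h(z_1)=h(z\setminus z_1)\in\Lambda\cap\Lambda'=0$. But $z_1$ is a nonempty proper subset of a circuit, a contradiction. So some part is a bridge.
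\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:minor}]
Let $\kappa=6w(\Delta+1)^2$ and $r=2\cdot4^\kappa+1$, and let $D=D(\kappa,r)$ be given by Lemma \ref{lem:sunflower}. These are constants. Let $M$ be a large constant multiple of $s^2$.

\medskip\noindent\textbf{Step 1: Hubs and wires.}
Define a graph $F$ with $M$ left centers and $M$ right centers. Each center $u$ has $D$ \emph{legs}, the $i$th being a path $u,a_{u,i},b_{u,i}$. Join $b_{u,i}$ to $b_{v,j}$ for every left $u$, every right $v$ and all $i,j$. This graph has $O(s^4)$ edges, so Proposition \ref{prop:draw} gives a drawing of it.

Put $\alpha_u=\bigcup_i\gamma(ua_{u,i})$, and call $A_u=\alpha_u^+$ the \emph{hub} of $u$. For each leg, define a path $\zeta_{u,i}$ as follows. Walk along $\gamma(a_{u,i}b_{u,i})$ from the qubit of $b_{u,i}$ until first coming within distance $5$ of $\alpha_u$, and then take a shortest path to $\alpha_u$. The \emph{wire} between legs $(u,i)$ and $(v,j)$ is
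\[W=\bigl(\zeta_{u,i}\cup\gamma(b_{u,i}b_{v,j})\cup\zeta_{v,j}\bigr)^+\setminus(A_u\cup A_v).\]
By Lemma \ref{lem:thick}, the restrictions of $C$ to $A_u$ and to $A_u\cup W\cup A_v$ are connected. Let $R$ be the union of $\gamma^+$ over all paths $\gamma$ of the drawing and all paths $\zeta_{u,i}$. Then $C|R$ is connected too. The set $N[R]$ lies within distance $5+2+1$ of the drawing, so $|N[R]|<d$.

Call two sets \emph{separated} if they are at distance at least $2$, so that no check meets both. Sets lying within distance $7$ of the paths of two vertex-disjoint edges are separated. Consequently, distinct hubs are separated, wires without a common leg are separated, and each wire is separated from all hubs other than its two ends.

Let $V_u$ be the space of syndromes supported on the $Z$-checks that meet $A_u$. These spaces use disjoint sets of checks, and $\spn{A_u}\le V_u$. The \emph{port} $E_{u,i}\le V_u$ is the space of syndromes supported on the $Z$-checks that meet both $A_u$ and $\zeta_{u,i}^+$. If a wire $W$ uses leg $(u,i)$, then the $V_u$-component of every vector in $\spn W$ lies in $E_{u,i}$.

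A check of this port comes within distance $2$ of some vertex of $\zeta_{u,i}$, and that vertex is then within distance $5$ of $\alpha_u$. Only the last six vertices of $\zeta_{u,i}$ qualify. Hence $\dim E_{u,i}\le\kappa$.

\medskip\noindent\textbf{Step 2: One bit per wire.}
Apply Lemma \ref{lem:sunflower} to the images of the $D$ ports of $u$ in $V_u/\spn{A_u}$. We obtain $r$ legs, which we renumber $1,\dots,r$, and a space $\Lambda_u$ with $\spn{A_u}\le\Lambda_u\le V_u$, such that
\begin{equation}\label{eq:ports}
\dim\bigl(\Lambda_u/\spn{A_u}\bigr)\le\kappa,\qquad E_{u,1},\dots,E_{u,r}\text{ have independent images in }V_u/\Lambda_u.
\end{equation}
For each left $u$, right $v$ and $i\le r$, apply Lemma \ref{lem:bridge} to the wire between $(u,i)$ and $(v,i)$, with the spaces $\Lambda_u$ and $\Lambda_v$. We obtain a bridge $P$ with $h(P)=\sigma_u(P)+\sigma_v(P)$. We call the nonzero vector $\sigma_u(P)\in\Lambda_u\cap E_{u,i}$ the \emph{signal} of $P$ at $u$, and likewise at $v$.

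Take any collection $\mathcal P$ of these bridges in which no leg is used twice. Delete all qubits outside these bridges and their hubs. We claim that the remaining codewords are exactly the sets $z$ of the following form: $z$ has a constant value $y_P$ on each $P\in\mathcal P$, and at each hub
\begin{equation}\label{eq:local}
h(z\cap A_u)=\sum_{P\text{ at }u}y_P\,\sigma_u(P).
\end{equation}
Such sets are clearly codewords. Conversely, let $z$ be a codeword and put $x_P=h(z\cap P)$. The vectors $x_P$ have disjoint supports, and their sum lies in $\sum_u\spn{A_u}$. So each $x_P$ vanishes on the checks that meet no hub. At a hub $u$, their $V_u$-components lie in distinct ports and sum to a vector of $\Lambda_u$. By \eqref{eq:ports}, each of these components lies in $\Lambda_u$. Thus $x_P\in\Lambda_u+\Lambda_v$, where $u,v$ are the ends of $P$. The minimality of a bridge forces $z\cap P\in\{\emptyset,P\}$, and \eqref{eq:local} follows.

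\medskip\noindent\textbf{Step 3: What a hub can enforce.}
Condition \eqref{eq:local} defines a code $C_u$ whose coordinates are $A_u$ and the bits $y_P$ at $u$. Deleting or contracting qubits of $A_u$ replaces $C_u$ by a minor and leaves the conditions at other hubs unchanged. Suppose that $u$ has two or three bridges, with bits $y_1,y_2$ and possibly $y_3$, and that their signals are congruent modulo $\spn{A_u}$.

If the signals are not in $\spn{A_u}$, contract $A_u$. The condition becomes $\sum_jy_j=0$.

If the signals are in $\spn{A_u}$, then each $y_j$ lies in a circuit of $C_u$ with an element of $A_u$, because its signal is nonzero. Hence $C_u$ is connected, and we have three options.
\begin{itemize}
\item With two bridges we can enforce $y_1=y_2$. Take a circuit through $y_1$ and $y_2$, contract its other elements, and delete the rest of $A_u$.
\item With two bridges we can instead keep one qubit $g\in A_u$ and enforce $z_g=y_1+y_2$. Take a circuit of $C_u^\perp$ through $y_1$ and $y_2$. It contains some $g\in A_u$, since all four values of $(y_1,y_2)$ occur in $C_u$. So $C_u^\perp$ has the minor $\{000,111\}$ on $y_1,y_2,g$, and $C_u$ has the dual minor.
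\item With three bridges we can enforce at least one of $y_1+y_2+y_3=0$ and $y_1=y_2=y_3$. As in the first option, $C_u$ has the connected minor $\{00,11\}$ on $y_1,y_2$. Lemma \ref{lem:extra} then gives a connected minor on $y_1,y_2,y_3$. The two codes just named are the only connected codes of length $3$.
\end{itemize}
In summary, two congruent signals always allow $y_1=y_2$. Three congruent signals give a hub of \emph{parity type} or of \emph{equality type}. In a hub of equality type the signals lie in $\spn{A_u}$, so any two of them allow the second option.

\medskip\noindent\textbf{Step 4: Making the hubs uniform.}
Fix a left $u$ and a right $v$. The two signals of a bridge between them determine an element of $\Lambda_u/\spn{A_u}\times\Lambda_v/\spn{A_v}$, a set of size at most $4^\kappa$. By the choice of $r$, there is a triple $I(u,v)\subseteq[r]$ of bridges that determine the same element.

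Choose a uniformly random triple $I\subseteq[r]$, and independent uniform vectors $\tau_{u,i}\in E_{u,i}$ for all hubs and all $i\le r$. Call $(u,v)$ \emph{compatible} if $I(u,v)=I$ and, for each $i\in I$, the $i$th bridge between $u$ and $v$ has signals $\tau_{u,i}$ and $\tau_{v,i}$. This happens with probability at least $4\beta$, where $\beta=r^{-3}2^{-6\kappa}/4$. After a constant expected number of trials, at least $2\beta M^2$ pairs are compatible.

If a hub $u$ belongs to a compatible pair, its three vectors $\tau_{u,i}$, $i\in I$, are nonzero and congruent. Step 3 therefore assigns it a type, which does not depend on its partner. Keep only the left hubs of one type, chosen so that at least $\beta M^2$ compatible pairs remain.

\medskip\noindent\textbf{Step 5: Assembly.}
Let $\Gamma$ be the cubic graph obtained from $K_s$ by expanding each vertex into a cycle of length $s-1$. It has $K_s$ as a minor. Let $\Gamma'$ be obtained from $\Gamma$ by subdividing each edge once, and $\Gamma''$ from $\Gamma'$ in the same way. By Lemma \ref{lem:drc} and the choice of $M$, the graph of remaining compatible pairs contains $\Gamma''$, with the vertices of $\Gamma'$ on the left.

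The graph $\Gamma''$ is bipartite of maximum degree $3$. By K\H{o}nig's theorem, it has a proper edge coloring with colors in $I$. For an edge $uv$ of color $i$, put the $i$th bridge between $u$ and $v$ into $\mathcal P$. No leg is used twice, and the signals at each hub $u$ are among its vectors $\tau_{u,i}$. So Steps 2 and 3 apply. Enforce $y_1=y_2$ at all right hubs.

If the left hubs have parity type, enforce parity at the vertices of $\Gamma$ and $y_1=y_2$ at the other left hubs. Keep one bridge qubit along each edge of $\Gamma$ and contract the others. The result is $\Cyc(\Gamma)$.

If the left hubs have equality type, enforce equality at the vertices of $\Gamma$ and $z_g=y_1+y_2$ at the other left hubs. Contract all bridges. Each vertex of $\Gamma$ now carries a free bit, and each edge has one qubit holding the sum of the bits at its ends. The result is $\Cut(\Gamma)$.

In either case, passing from $\Gamma$ to $K_s$ completes the proof.
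\end{proof}

\subsection{Attaching a logical qubit}

The minor just found lies in a correctable set, so it carries no logical information. For the hardness results we need to connect it to a logical qubit.

\begin{Proposition}\label{prop:root}
Let $t\ge3$, and suppose $kd^2\ge c_wt^{32}n\log^8n$. One can efficiently find a minor of $Q$ equal to $\KK_t$ or $\KK_t^\top$.
\end{Proposition}

\begin{proof}
Let $g=\binom{t+1}2$ and $s=3g+t+1$. Take $R$ from Proposition \ref{prop:minor}, and let $\Omega$ be the component of $G$ containing it. The code is a tensor product over the components of $G$, and the factor on $\Omega$ encodes at least one qubit. By Fact \ref{fact:correctable}(i), there is a word of $C$ that is not in $S$ and is supported on $\Omega\setminus N[R]$. Splitting it into circuits gives a circuit $L\notin S$. No check meets both $L$ and $R$, so $\spn R\cap\spn L=0$.

The code $C|\Omega$ is connected by Lemma \ref{lem:thick}. Lemma \ref{lem:bridge} gives a bridge $P\subseteq\Omega\setminus(R\cup L)$ with $h(P)=h(b)+h(a)$, where $b\subseteq R$, $a\subseteq L$, and $h(b),h(a)\ne0$. In particular, $a$ is a nonempty proper subset of $L$. The set $y=b\cup P\cup a$ is in $C$. Replacing $a$ by $L\setminus a$ adds $L$ to $y$, so we may assume that $y\notin S$.

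We claim that the words of $C$ supported on $R\cup P\cup a$ are spanned by $C|R$ and $y$. Such a word $z$ contains all of $P$ or none of it, and after adding $y$ we may assume none. Then $h(z\cap a)\in\spn R\cap\spn L=0$. Since $a$ is a proper subset of a circuit, $z\cap a$ is empty, which proves the claim.

Fix $\rho\in P$. Delete everything outside $R\cup P\cup a$, and contract all of $P\cup a$ except $\rho$. All words of $C|R$ are in $S$, because $|R|<d$. The resulting minor of $Q$ is therefore $(C_1^0,C_1)$, where $C_1$ is spanned by $C|R$ and $b\cup\{\rho\}$. Since $h(b)\ne0$, the code $C_1$ is connected. Taking further minors that keep $\rho$ preserves the form $(C^0,C)$. By \eqref{eq:root}, it suffices to find $\Cyc(K_t^+)$ as a minor of $C_1$ or of $C_1^\perp$, with $\rho$ as the extra edge.

By Proposition \ref{prop:minor} and Lemma \ref{lem:extra}, one of $C_1$ and $C_1^\perp$ has a connected minor $C_2$ such that $C_2\setminus\rho$ or $C_2/\rho$ equals $\Cyc(K_s)$. By connectivity, $\rho$ lies in some word of $C_2$, and $\{\rho\}$ is not a word.

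\medskip\noindent\emph{Case 1: $C_2\setminus\rho=\Cyc(K_s)$.}
There is a nonempty vertex set $O$ of even size such that $z\cup\{\rho\}\in C_2$ exactly when $O$ is the set of odd-degree vertices of $z$. Since $s\ge2t$, we can partition the vertices into $t$ nonempty classes of which exactly two meet $O$ in an odd number of vertices. Contract a spanning tree of each class, keep one edge between each pair of classes, and delete the other edges. This gives $\Cyc(K_t^+)$.

\medskip\noindent\emph{Case 2: $C_2/\rho=\Cyc(K_s)$.}
The bit at $\rho$ is a nonzero linear function of the cycle $z$, say $|z\cap\Sigma|\bmod2$ for an edge set $\Sigma$. Call an edge set odd or even according to its overlap with $\Sigma$. Triangles generate $\Cyc(K_s)$, so there is an odd triangle. Two vertices outside an odd triangle can be joined through it by a path of either parity. Take a maximal family of vertex-disjoint odd triangles.

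If it has at least $g$ members, choose $g$ of them and $t+1$ other vertices. Join each pair of these vertices through its own triangle, making exactly one of the paths odd. If it has fewer members, choose $t+1$ vertices outside all of them. All cycles on these vertices are even. Replace one of their edges by a path of the opposite parity through a triangle of the family.

Either way, we have a subdivision of $K_{t+1}$ in which a cycle is odd exactly when it uses one special path. Delete the edges outside the subdivision, contract the special path entirely, and contract each other path to one edge. We obtain $\Cyc(K_{t+1})$, with $\rho$ as an edge $xx'$. Choose another edge at $x$, contract it, and delete the remaining edges at $x$ other than $\rho$. This gives $\Cyc(K_t^+)$.
\end{proof}

We can now state and prove the main theorem.

\begin{FormalOne}
For every $w$ there is a constant $c_w$ such that the following holds for every $w$-LDPC CSS code $Q$ with parameters $[[n,k,d]]$ and every $m\ge3$.
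\begin{enumerate}
\item[(a)] Suppose $kd^2\ge c_wm^{16}n\log^8n$. Then every $m$-qubit stabilizer state can be prepared from every code state of $Q$ by single-qubit Pauli measurements and outcome-dependent single-qubit Clifford gates, acting on fewer than $d$ qubits in total.
\item[(b)] Suppose $kd^2\ge c_wm^{32}n\log^8n$. Then $Q$ contains every $[[m,1]]$ stabilizer code.
\end{enumerate}
The operations do not depend on the code state, and can be found efficiently from the checks, $d$ and the target.
\end{FormalOne}

\begin{proof}
For (a), take $R$ from Proposition \ref{prop:minor} with $s=m+1$, and measure $Z$ on $N[R]\setminus R$. The words of $C|R$ are $X$-stabilizers of $Q$, and they commute with these measurements. Every $Z$-check that meets $R$ lies in $N[R]$, so its restriction to $R$ now has a known value. These restrictions span $(C|R)^\perp$. Hence, up to a known Pauli operator, $R$ is in the uniform superposition of the words of $C|R$. Further $X$ and $Z$ measurements in $R$ produce $\ket{\Cut(K_s)}$ or $\ket{\Cyc(K_s)}$. These two states differ by Hadamard gates, so Lemma \ref{lem:clique} applies.

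For (b), apply Proposition \ref{prop:root} with $t=m+2$, then Hadamard gates if necessary, and then Lemma \ref{lem:clique}.
\end{proof}

\section{Hardness for every admissible family}\label{sec:hard}

\subsection{Proof of Theorem \ref{thm:dist}}

The \emph{nearest codeword problem} asks for $\mathrm{dist}(y,B)$, given a code $B\le\FF_2^r$ and a vector $y\notin B$. It is $\NP$-hard to approximate within every constant factor \cite{ABSS}, and even within the factor $r^{1/200}$ (\cite{OAI}; see also \cite{Gao}).

\begin{FormalTwo}
Let $\QQ$ be an admissible family of CSS codes. An instance of the nearest codeword problem can be efficiently mapped to an instance of $\PuncDist_\QQ$ with the same value. Consequently, there is $c=c(\QQ)>0$ such that approximating $\PuncDist_\QQ$ within a factor $n^c$ is $\NP$-hard under zero-error randomized reductions.
\end{FormalTwo}

\begin{proof}
Given $(B,y)$, let $\pi:\FF_2^{r^2}\to\FF_2^r$ take the parities of $r$ disjoint blocks of size $r$. Consider the $[[r^2,1]]$ CSS code
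\[Q'=\bigl(\pi^{-1}(B),\ \pi^{-1}(B+\FF_2y)\bigr).\]
Its nontrivial logical operators of type $X$ form the set $\pi^{-1}(y+B)$, whose least weight is $\mathrm{dist}(y,B)\le r$. Its logical operators of type $Z$ are orthogonal to $\ker\pi$. They are therefore constant on blocks, and the nontrivial ones have weight at least $r$. So $Q'$ has distance exactly $\mathrm{dist}(y,B)$.

By admissibility, we can construct a member of $\QQ$ of length $n=r^{O(1)}$ that satisfies the hypothesis of Theorem \ref{thm:main}(b) with $m=r^2$. We obtain a pattern whose punctured code equals $Q'$ up to single-qubit Clifford gates, and these preserve distance. Finally, $n^c\le r^{1/200}$ for a small enough constant $c$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:dec}}

Let $Q$ be any $w$-LDPC stabilizer code. Let $S\le\FF_2^{2n}$ be its stabilizer space, and let $C$ be the space of errors with zero syndrome. The pair $(S,C)$ is a CSS code $\widetilde Q$, known as the \emph{double} of $Q$ \cite{KP}. Each check $(a,b)$ of $Q$ gives an $X$-check $(a,b)$ and a $Z$-check $(b,a)$ of $\widetilde Q$. The double is $2w$-LDPC, has length $2n$, encodes $2k$ qubits, and has distance at least $d$. Exchanging the two halves of the coordinates takes $\widetilde Q$ to $\widetilde Q^\top$.

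\begin{FormalThree}
For every admissible family $\QQ$ of stabilizer codes, $\MLError_\QQ$ is $\NP$-hard and $\MLClass_\QQ$ is $\sharpP$-hard under zero-error randomized Turing reductions.
\end{FormalThree}

\begin{proof}
Given $t$, construct $Q\in\QQ$ of length $t^{O(1)}$ whose double satisfies the hypothesis of Proposition \ref{prop:root}. By the symmetry of the double, we obtain $\KK_t$ as a minor of $(S,C)$.

Give error rate $0$ to the deleted coordinates and $1/2$ to the contracted ones. Give each edge $e$ of $K_t$ the rate $\lambda_e/(1+\lambda_e)$, for some $\lambda_e\in(0,1]$. Use the syndrome of a chosen set $y$ of edges. The errors of positive probability with this syndrome are the vectors $y+z$, where $z\in C$ vanishes on the deleted coordinates. The restriction $\bar z$ of $z$ to the edges ranges over $\Cut(K_t)$, and
\begin{equation}\label{eq:prob}
\Pr[y+z]\ \propto\prod_{e\in y+\bar z}\lambda_e.
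\end{equation}

Let $J$ be a graph on $[t]$. Take $y=E(J)$, with $\lambda_e=1/2$ on $E(J)$ and $\lambda_e=1$ elsewhere. Then \eqref{eq:prob} is largest exactly when $\bar z$ gives a maximum cut of $J$. This proves the first claim.

For the second, put $\theta=2^{-t}$ and
\[\Phi(J)=\sum_{\bar z\in\Cut(K_t)}\theta^{|\bar z\cap E(J)|}.\]
There are $2^{t-1}$ cuts, so the digits of $\Phi(J)$ in base $2^t$ count the cuts of $J$ of each size. Counting maximum cuts is $\sharpP$-hard \cite{JS}. It thus suffices to compute $\Phi$.

Suppose $12\notin E(J)$. Write $\Phi(J)=\Phi_0+\Phi_1$, where $\Phi_i$ is the sum over cuts with $\bar z_{12}=i$. Take $\lambda_e=\theta$ on $E(J)$, $\lambda_{12}=\lambda$, and $\lambda_e=1$ elsewhere. Consider a coset of $S$ that has the chosen syndrome and positive probability. By the definition of a minor, the map $y+z\mapsto\bar z$ sends its errors of positive probability onto all the cuts with one fixed value of $\bar z_{12}$. The fibers have the same size for all cosets. This value of $\bar z_{12}$ can be computed from any member of the coset by linear algebra.

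With $y=\emptyset$, the oracle therefore compares $\Phi_0$ with $\lambda\Phi_1$. With $y=\{12\}$, it compares $\lambda\Phi_0$ with $\Phi_1$. So we can compare $\Phi_1/\Phi_0$ with any positive rational, with ties broken arbitrarily. This ratio is a rational number with polynomially many bits, and binary search followed by continued fractions recovers it exactly. From it we obtain
\[\frac{\Phi(J+12)}{\Phi(J)}=\frac{\Phi_0+\theta\Phi_1}{\Phi_0+\Phi_1}.\]
Start from the empty graph, for which $\Phi=2^{t-1}$. Add the edges of the input graph one at a time, relabeling the vertices so that the new edge is $12$. The product of the ratios gives $\Phi$.
\end{proof}

\section{Discussion and outlook}\label{sec:outlook}

\subsection{Is the square root the right threshold?}\label{ss:sharp}

Take $k$ planar surface codes of distance $d$. Together they form a $4$-LDPC code with $kd^2\ge n/2$. Its logical all-zero state is a planar code state, so single-qubit Clifford gates take it to the graph state of a circle graph. Every graph state contained in such a state again comes from a circle graph \cite{HMPC}. The wheel on six vertices is not a circle graph \cite{Bouchet}. So the conclusion of Theorem \ref{thm:main}(a) fails for these codes with $m=6$, for all $k$ and $d$. Both problems of Theorem \ref{thm:dec} are also easy for them \cite{DKLP,BSV}.

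The implication goes in one direction only. The color code satisfies $kd^2=O(n)$ and is still hard to decode \cite{WT,GWK}. We have not optimized the exponents $8$, $16$ and $32$, and our constant $c_w$ grows very quickly with $w$.

\subsection{Are the LDPC and CSS assumptions needed?}

Theorem \ref{thm:main} is false without the LDPC assumption. The concatenated Steane code has distance $n^{\log_73}>n^{0.56}$. Its logical zero state is a tree tensor network of bounded degree and bond dimension, so it has bounded entanglement width. Such states cannot yield large cluster states \cite{VMDB}.

The CSS assumption can be removed if we allow three code blocks and one transversal gate. Three copies of $Q$ have stabilizer space $S\otimes\FF_2^3$. Let $u=110$, $v=011$ and $e=111$. Then $u\cdot v=e\cdot e=1$, and the other inner products among these vectors are $0$. Hence the map
\[(a,b)\otimes u\mapsto X^a\otimes X^b\otimes I,\quad(a,b)\otimes v\mapsto Z^b\otimes Z^a\otimes I,\quad(a,b)\otimes e\mapsto I\otimes I\otimes X^aZ^b\]
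preserves commutation relations, and is induced by a three-qubit Clifford gate. Applied at every site, it turns the three blocks into $\widetilde Q\otimes Q$, up to a Pauli operator. Theorem \ref{thm:main} then applies to $\widetilde Q$. We do not know whether a single block always suffices.

\subsection{Can the $Y$ measurements be avoided?}

Proposition \ref{prop:root} uses only $X$ and $Z$ measurements, but Lemma \ref{lem:clique} also uses $Y$. Does every LDPC CSS code with $kd^2\ge n^{1+\epsilon}$ have all small CSS codes with one logical qubit as minors? An efficient positive answer would give Theorem \ref{thm:dist} for patterns that preserve the CSS form.

\subsection{Uniform noise}

The proof of Theorem \ref{thm:dec} selects a minor through the error rates, most of which are $0$ or $1/2$. Is optimal decoding still hard for every admissible family when all rates are equal, so that only the syndrome can be chosen?

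\appendix
\section{Appendix}

\subsection{Useful facts and results}

\begin{Fact}[\cite{BT,BPT}]\label{fact:correctable}
The following hold for every $[[n,k,d]]$ stabilizer code.
\begin{enumerate}
\item[(i)] If $A$ is correctable, every logical operator can be multiplied by a stabilizer so that it avoids $A$. For an $X$-type operator of a CSS code, an $X$-type stabilizer suffices.
\item[(ii)] A union of disjoint, pairwise non-adjacent correctable sets is correctable.
\item[(iii)] If $A$ and $A'$ are correctable, then $k\le n-|A\cup A'|$.
\item[(iv)] If $A\subseteq P$, where $A$ is correctable and $P$ is not, then $|N[P]\setminus A|\ge d$.
\end{enumerate}
\end{Fact}

Part (iv) follows from (i). Take a nontrivial logical operator on $P$ and multiply it by checks so that it avoids $A$. The checks that miss $A$ can be left out, and then the product is supported on $N[P]\setminus A$.

\begin{Fact}[\cite{Bartal,CKR}]\label{fact:partition}
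Given a metric on at most $n$ points and $\delta>0$, one can efficiently sample a partition into parts of diameter at most $\delta$ that separates any two points $x,y$ with probability $O(\log n)\,\mathrm{dist}(x,y)/\delta$.
\end{Fact}

\subsection{Three combinatorial lemmas}

The first lemma is a result of Brylawski and Seymour \cite[Section 4.3]{Oxley}. We include the proof because we need it to be algorithmic.

\begin{Lemma}\label{lem:extra}
Let $C$ be a connected code, given with deletions and contractions that produce a connected minor $C_0$ of length at least $2$. Let $\rho$ be a coordinate of $C$ not in $C_0$. One can find in polynomial time a connected minor $C'$ of $C$ with $C'\setminus\rho=C_0$ or $C'/\rho=C_0$.
\end{Lemma}

\begin{proof}
We remove the coordinates $e\ne\rho$ outside $C_0$ one at a time, keeping the hypotheses. By duality, assume that $e$ is one of the deleted coordinates. If $C\setminus e$ is connected, pass to it. Otherwise $C/e$ is connected, by Tutte's theorem that one of the two always is \cite[Theorem 4.3.1]{Oxley}. In this case $C\setminus e=C|A\oplus C|A'$ with $A'\ne\emptyset$, where $C_0$ is a minor of $C|A$. No word supported on $A\cup\{e\}$ contains $e$, since otherwise $C=C|(A\cup\{e\})\oplus C|A'$. Hence $(C/e)|A=C|A$, and we pass to $C/e$.
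\end{proof}

The second is a version of the Erd\H{o}s--Rado sunflower argument. Subspaces are \emph{independent} if their sum is direct.

\begin{Lemma}\label{lem:sunflower}
For all $\kappa,r$ there is $D(\kappa,r)$ with the following property. Given a list of $D(\kappa,r)$ subspaces of dimension at most $\kappa$ in a binary vector space, there are $r$ of them and a subspace $\Lambda$ of dimension at most $\kappa$ such that their images modulo $\Lambda$ are independent. For fixed $\kappa,r$, these can be found in polynomial time.
\end{Lemma}

\begin{proof}
Put $D(0,r)=r$ and $D(\kappa,r)=r+2^{r\kappa}D(\kappa-1,r)$. The case $\kappa=0$ is trivial. Otherwise take a maximal independent sublist. If it has at least $r$ members, let $\Lambda=0$. If not, its sum has fewer than $2^{r\kappa}$ vectors, and every other member contains a nonzero one of them. So some nonzero vector lies in $D(\kappa-1,r)$ members. Pass to the quotient by this vector and use induction.
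\end{proof}

The third is a standard application of dependent random choice \cite{FS}.

\begin{Lemma}\label{lem:drc}
Let a bipartite graph have $M$ vertices on each side and at least $\beta M^2$ edges, where $0<\beta\le1$. Let $\Gamma'$ have maximum degree at most $3$ and at most $\beta^2M/36$ vertices. One can find in polynomial time a subgraph equal to $\Gamma'$ with each edge subdivided once, with the vertices of $\Gamma'$ on the left.
\end{Lemma}

\begin{proof}
Call two left vertices a \emph{bad pair} if they have fewer than $\beta^2M/24$ common neighbors. Let $U$ be the neighborhood of a uniformly random right vertex. In expectation, $U$ has at least $\beta M$ vertices and at most $\beta^2M^2/24$ ordered bad pairs. Remove the vertices with at least $\beta M/12$ bad partners in $U$. In expectation at most $\beta M/2$ are removed, so for some right vertex at least $\beta M/2$ remain.

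Place the vertices of $\Gamma'$ among these one at a time, so that no edge becomes a bad pair. At each step, fewer than $\beta M/4$ positions are occupied, and at most $3\beta M/12$ are bad partners of neighbors already placed. So a position is available. Since $\Gamma'$ has at most $\beta^2M/24$ edges, we can then greedily choose distinct common neighbors for them.
\end{proof}

\end{document}
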